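# Asymptotically minimax estimation of discrete graphical models in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one estimate of the parameter of a discrete graphical model can be both computationally and asymptotically efficient when the partition function is intractable. We give a positive answer, in the local minimax sense, for bounded-degree planar graphs, lattices and all other hyperfinite classes, with arbitrary bounded interactions. A local estimate computed in almost linear time attains the minimax mean squared error up to a factor $1+o(1)$, uniformly in the size of the graph. The proof rests on a lower bound showing that conditioning on a variable that carries little information costs no minimax risk to first order. The same bound yields an efficient polynomial-time estimate for Ising models on any bounded-degree graph when the coupling matrix has a narrow bulk and $o(n)$ large eigenvalues.

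## 1 Introduction

The maximum likelihood estimate (mle) of the parameter of a Markov random field has the smallest possible asymptotic variance, but its computation involves the partition function. Approximating that function is NP-hard already for two-state models on planar graphs of degree four (Goldberg, Jerrum and McQuillan, 2015). Tractable substitutes such as pseudo-likelihood (Besag, 1975) and interaction screening (Vuffray et al., 2016) converge at the right rate, but in general with a larger variance. Is this loss the price of tractability? Shah, Shah and Wornell (2023) pose the question for bounded exponential families, asking whether a single estimator can achieve computational and asymptotic efficiency. We study it for discrete hierarchical loglinear models with $n$ variables, $d$ parameters and $N$ independent observations.

The trade-off between cost and variance has been analysed by Liang and Jordan (2008), Dillon and Lebanon (2010) and Marlin and de Freitas (2011), and for stationary lattice fields by Janžura (1997). Massam and Wang (2013) and Mizrahi, Denil and de Freitas (2014) fit the marginal model of a neighbourhood and leave the interactions on its boundary unconstrained, as Meng et al. (2013) did for Gaussian models. Massam and Wang proved that a larger neighbourhood gives a smaller variance. These results order the estimates but do not bound their distance from the optimum. The guarantees of full efficiency known to us need exact inference, decay of correlations, or a sampler for the model (Geyer and Thompson, 1992). The data cannot be relied on to supply such a sampler: Risteski and Vuong (2026) show that learning to sample from an Ising model is cryptographically hard.

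In this paper we show that none of these conditions is needed on planar graphs and, more generally, on hyperfinite graphs. We give an estimate that costs $nN^{1+o(1)}$ operations. At every parameter, its mean squared error is at most $1+\varepsilon_N$ times the minimax error over the box of radius $\varepsilon_N$ around that parameter, where $\varepsilon_N\to0$ does not depend on $n$. The interactions may have any signs and any bounded strength, so frustrated models and points of phase coexistence are included.

The main step is a lower bound, Theorem 1. Its prior is built from a configuration drawn from the model itself, so that the perturbed model is a posterior distribution of that configuration. The use of weak side information to remove correlations is due to Montanari (2008) and Raghavendra and Tan (2012). Its interpretation as a random tilt is that of Eldan (2020) and El Alaoui and Montanari (2022). The closest work is El Alaoui and Montanari (2021), who show that local algorithms are nearly Bayes optimal for recovering hidden labels on amenable graphs when side information is supplied. Our statistician estimates the parameter and receives no side information. We use the device only to construct a least favourable prior.

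The scope of the answer should be stated plainly. We prove efficiency in the local minimax sense, over slowly shrinking boxes. We do not claim to match the mle at each individual parameter, and Section 4.3 shows that our estimate need not do so. Nor do we treat arbitrary interactions on arbitrary bounded-degree graphs.

Section 2 sets the notation and Section 3 defines the estimate. Its optimality is proved in Section 4. Section 5 treats Ising models on graphs that need not be hyperfinite.

## 2 Preliminaries

### 2.1 Hierarchical loglinear models

Let $X=(X_v,\ v\in V)$ with $|V|=n$, where each $X_v$ takes between $2$ and $q$ values. Let $\mathcal D$ be a family of nonempty subsets of $V$ that contains the singletons and is closed under taking nonempty subsets. The graph $G$ joins two vertices when they lie in a common member of $\mathcal D$. We assume that $\mathcal D$ is known and that $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$. The model is
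$$P_\theta(x)=\exp\{\langle\theta,T(x)\rangle-\Phi(\theta)\},\qquad T=(T_j,\ j\in J),\quad |J|=d,$$
in either of the two usual codings.

- *Corner coding.* One value of each variable is labelled $0$. An index $j$ consists of a set $D_j\in\mathcal D$ and a nonzero value for each $v\in D_j$. We put $T_j(x)=1$ if $x$ takes these values and $T_j(x)=-1$ otherwise.
- *Product coding*, for variables with values $\pm1$. An index $j$ is a set $D_j\in\mathcal D$, and $T_j(x)=\prod_{v\in D_j}x_v$. This includes the Ising model.

In both cases $T_j\in\{-1,1\}$. The Fisher information is $I(\theta)=\mathrm{Cov}_\theta(T)$.

We assume $\|\theta\|_\infty\le\beta$ for an arbitrary constant $\beta$. The letters $c$ and $C$ denote positive constants that depend only on $q,\Delta,\beta$ and may change from line to line. Each vertex lies in at most $C$ sets $D_j$, so $n\le d\le Cn$. We write $\mathrm{MI}$ for mutual information and $\|\cdot\|$ for the Euclidean and operator norms. Costs are counted in real arithmetic operations.

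Let $M_v$ consist of $v$ and its neighbours. Every conditional probability of one variable given the others is at least $c$. Hence so is every marginal probability $p_v(x)=P_\theta(X_{M_v}=x_{M_v})$. If $x$ and $y$ differ only at $v$, then $T(x)-T(y)$ depends only on their restrictions to $M_v$, and
$$\langle\theta,T(x)-T(y)\rangle=\log\{p_v(x)/p_v(y)\}.\tag{1}$$

Fix $j$ and $v\in D_j$. Apply Möbius inversion in the corner coding, or Fourier inversion in the product coding, and pair the terms that differ at $v$. This gives at most $2^\Delta$ pairs $(x^\ell,y^\ell)$ differing only at $v$, and coefficients $|\alpha_\ell|\le1$, such that
$$b_j=\sum_\ell\alpha_\ell\,\langle b,T(x^\ell)-T(y^\ell)\rangle\qquad\text{for all }b\in\mathbb R^J.\tag{2}$$

### 2.2 The local minimax risk

Let $X^1,\dots,X^N$ be a sample from $P_\theta$. For a matrix $0\preceq W\preceq\mathrm{Id}$, put
$$R_W(\hat\theta,\theta)=N\,E_\theta(\hat\theta-\theta)^\top W(\hat\theta-\theta),\qquad R_W^*(\theta,\delta)=\inf_{\check\theta}\ \sup_{\|\theta'-\theta\|_\infty\le\delta}R_W(\check\theta,\theta').$$
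The infimum is over all estimates, which may depend on $\theta,\delta,W$ and use unlimited computation. We omit $W$ when $W=\mathrm{Id}$.

For a fixed model, $R_W^*(\theta,\delta)$ tends to $\mathrm{tr}\,WI(\theta)^{-1}$ as $N\to\infty$ and then $\delta\to0$. Attaining the minimax risk on neighbourhoods is the definition of asymptotic efficiency used by Hájek (1972) and Ibragimov and Has'minskii (1981). For a fixed model there is no computational question, since the partition function has constant cost. We therefore require the risk bounds and the running time to hold uniformly in the graph.

### 2.3 Hyperfinite graphs

Let $s(G,r)$ be the least value of $|S|/n$ over sets $S\subset V$ such that every component of $G-S$ has diameter at most $r$. A class of graphs of degree at most $\Delta$ is *hyperfinite* if $\sup_G s(G,r)\to0$ as $r\to\infty$.

For lattice boxes of fixed dimension and interaction range, deleting regularly spaced slabs gives $s(G,r)=O(1/r)$. For planar graphs, the removal of $O(n/\sqrt r)$ vertices leaves components with at most $r$ vertices (Lipton and Tarjan, 1980). The same holds for graphs excluding a fixed minor (Alon, Seymour and Thomas, 1990).

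## 3 The local estimate

We start from a closed-form estimate and improve it by one Newton step on a local likelihood.

### 3.1 A preliminary estimate

For each $j$, fix a vertex $v_j\in D_j$ and the representation (2) with $v=v_j$. Let $n_v(x)$ be the number of observations that agree with $x$ on $M_v$. In view of (1), define
$$\tilde\theta_j=\sum_\ell\alpha_\ell\log\frac{1+n_{v_j}(x^\ell)}{1+n_{v_j}(y^\ell)},\qquad e=\tilde\theta-\theta .$$

**Lemma 1.** *The preliminary estimate has the following properties.*

1. *$Ee_j^4\le C/N^2$. For fixed $t>0$, $P(|e_j|>t)$ is exponentially small in $N$, uniformly in $j$ and in the model.*
2. *$N\,E\,ee^\top\preceq C(1+d/N)\,\mathrm{Id}$.*

**Proof.** Write $p=p_v(x)\ge c$ and $\hat p=(1+n_v(x))/N$. When $\hat p\ge p/2$,
$$\log(\hat p/p)=(\hat p-p)/p+O((\hat p-p)^2).$$
By Hoeffding's inequality the event $\hat p<p/2$ has probability at most $e^{-cN}$, and always $|\log(\hat p/p)|\le C+\log N$. Therefore
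$$e_j=\frac1N\sum_{i=1}^N\psi_j(X^i)+\zeta_j,\qquad E\zeta_j^4\le C/N^4,$$
where, with $v=v_j$,
$$\psi_j(X)=\sum_\ell\alpha_\ell\left\{\frac{\mathbf 1(X_{M_v}=x^\ell_{M_v})}{p_v(x^\ell)}-\frac{\mathbf 1(X_{M_v}=y^\ell_{M_v})}{p_v(y^\ell)}\right\}.$$
The function $\psi_j$ is bounded and centred, which gives the moment bound. Hoeffding's inequality for the counts gives the tail bound.

By the Markov property, each term in braces has mean zero given $X_{V\setminus\{v\}}$. Hence $E\psi_j\psi_k=0$ unless $v_j\in M_{v_k}$. The covariance matrix of $\psi$ thus has at most $C$ nonzero entries in each row, all bounded, so its norm is at most $C$. Since $NE\|\zeta\|^2\le Cd/N$, part 2 follows. $\square$

In particular $R_W^*(\theta,\delta)\le Cd$ for $\delta\le\beta+1$.

### 3.2 A Newton step on a conditional likelihood

Let $Z$ be obtained from $X$ by a possibly random rule that does not involve $\theta$. Let $J'\subset J$ be a set of $p$ indices such that $T_j$ is a function of $Z$ for every $j\notin J'$. In this subsection all vectors and matrices are restricted to $J'$. The law of $X$ given $Z$ is then an exponential family with statistic $T$ and parameter $\theta$.

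For independent pairs $(X^i,Z^i)$, put
$$g(\theta)=\frac1N\sum_i\{T(X^i)-E_\theta(T\mid Z^i)\},\qquad \hat H(\theta)=\frac1N\sum_i\mathrm{Cov}_\theta(T\mid Z^i),$$
and let $H=E_\theta\mathrm{Cov}_\theta(T\mid Z)$ at the true parameter. For $0<\eta\le1$, define
$$\hat\theta=\tilde\theta+(\hat H(\tilde\theta)+\eta\,\mathrm{Id})^{-1}g(\tilde\theta).\tag{3}$$

**Lemma 2.** *We have*
$$\hat\theta-\theta=(H+\eta\,\mathrm{Id})^{-1}\{g(\theta)+\eta e\}+\omega,\qquad (E\|\omega\|^2)^{1/2}\le\frac{Cp^{5/2}}{\eta^2N},$$
*where $g(\theta)$ has mean zero and covariance $H/N$.*

**Proof.** The last assertion is immediate. The Jacobian of $g$ is $-\hat H$. The derivatives of the entries of $\hat H$ are averages of third cumulants of $\pm1$ variables, so they are at most $8$ in absolute value. Taylor's formula at $\tilde\theta$ gives
$$g(\theta)=g(\tilde\theta)+\hat H(\tilde\theta)e+w,\qquad \|w\|\le4\sqrt p\,\|e\|_1^2 .$$
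Substituting in (3),
$$\hat\theta-\theta=(\hat H(\tilde\theta)+\eta\,\mathrm{Id})^{-1}\{g(\theta)+\eta e-w\}.$$
Both $H$ and $\hat H(\tilde\theta)$ are positive semidefinite, so
$$\|\omega\|\le\eta^{-2}\|\hat H(\tilde\theta)-H\|\,(\|g(\theta)\|+\|e\|)+\eta^{-1}\|w\|.$$

In $L^4$, the variables $\|e\|$ and $\|g(\theta)\|$ have norm at most $C\sqrt{p/N}$, while $\|e\|_1$ and $\|\hat H(\theta)-H\|$ have norm at most $Cp/\sqrt N$. This follows from Lemma 1 and the fourth moment bound for averages of bounded independent variables. Moreover $\|\hat H(\tilde\theta)-\hat H(\theta)\|\le8p\|e\|_1$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 3.3 The relaxed marginal likelihood

For $B\subset V$, let the *buffer* $\partial B$ be the set of vertices outside $B$ with a neighbour in $B$. Let $J_B=\{j:\ D_j\cap B\ne\emptyset\}$. The marginal law of $X_{B\cup\partial B}$ has the form
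$$\exp\Big\{\sum_{j\in J_B}\theta_jT_j(x)\Big\}\,\varphi(x_{\partial B}),$$
so the rest of the graph enters only through the function $\varphi$. The relaxation of Massam and Wang (2013) treats $\varphi$ as a free parameter. The likelihood then factors into a saturated multinomial for the buffer and the conditional likelihood of $X_B$ given $X_{\partial B}$ (see also Massam and Wang, 2018). The information in the second factor is
$$H_B=E_\theta\mathrm{Cov}_\theta(T_{J_B}\mid X_{V\setminus B}).$$
Part 2 of the next lemma is the variance comparison of Massam and Wang (2013, Theorem 2), for general nested sets.

**Lemma 3.** *For all nonempty $B\subset B'\subset V$:*

1. *$H_B\succeq c\,\mathrm{Id}$, with $c$ independent of $B$;*
2. *$[H_{B'}^{-1}]_{jj}\le[H_B^{-1}]_{jj}$ for every $j\in J_B$.*

**Proof.** Let $b$ be supported on $J_B$. Put $f=\langle b,T\rangle$ and $\sigma_v^2=E\,\mathrm{Var}(f\mid X_{V\setminus\{v\}})$. If $x$ and $y$ differ only at $v$, the lower bound on local probabilities gives $\sigma_v^2\ge c(f(x)-f(y))^2$. By (2), $b_j^2\le C\sigma_v^2$ whenever $v\in D_j$. Hence $\|b\|^2\le C\sum_{v\in B}\sigma_v^2$.

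Partition $B$ into at most $\Delta+1$ independent sets and let $A$ be one of them. Given $X_{V\setminus A}$, the variables $X_v$, $v\in A$, are independent and $f$ is additive in them. Therefore
$$b^\top H_Bb\ \ge\ E\,\mathrm{Var}(f\mid X_{V\setminus A})=\sum_{v\in A}\sigma_v^2 .$$
Summing over the sets $A$ proves part 1.

For $b$ supported on $J_{B'}$, further conditioning gives
$$b^\top H_{B'}b\ \ge\ E\,\mathrm{Var}(\langle b,T\rangle\mid X_{V\setminus B})=b_{J_B}^\top H_Bb_{J_B}.$$
Since $1/[H^{-1}]_{jj}=\min\{b^\top Hb:\ b_j=1\}$ for every positive definite $H$, part 2 follows. $\square$

**The estimate of radius $r$.** Let $B_j$ be the ball of radius $r$ around $v_j$, and let $K=\max_j|B_j|\le\Delta^{r+1}$. We define $\hat\theta^{\,r}_j$ as the $j$th coordinate of (3) with
$$Z=X_{V\setminus B_j},\qquad J'=J_{B_j},\qquad \eta=N^{-1/6}.$$
The conditional moments depend on $Z$ only through the buffer and are found by enumerating the states of $B_j$. The whole vector $\hat\theta^{\,r}$ therefore costs $O(nNK^3q^K)$ operations. It does not require knowledge of $\beta$.

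By Lemmas 1, 2 and 3(1), the difference between $\hat\theta^{\,r}_j-\theta_j$ and $[H_{B_j}^{-1}g(\theta)]_j$ has $L^2$ norm at most $CK^{5/2}N^{-2/3}$. Hence, if $K^{15}\le N$,
$$\big|\,N\,E(\hat\theta^{\,r}_j-\theta_j)^2-[H_{B_j}^{-1}]_{jj}\big|\le CK^{5/2}N^{-1/6}.\tag{4}$$

## 4 Optimality of the local estimate

The variances in (4) need not approach those of the mle as $r$ grows, because a distant buffer can reveal the phase of the system. We show instead that every estimate must incur these variances somewhere near $\theta$.

### 4.1 A lower bound in terms of conditional information

The following theorem uses nothing about the model except that $T_j\in\{-1,1\}$.

**Theorem 1.** *Let $0<\delta\le1$. Let $Z$ be any random variable jointly distributed with $X\sim P_\theta$, and let $H=E\,\mathrm{Cov}(T\mid Z)$. There is a matrix $F\succeq0$ with*
$$\mathrm{tr}\,F\le\frac{70\,\mathrm{MI}(X;Z)}{\delta^2}$$
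*such that, for all $N$ and $W$,*
$$R_W^*(\theta,\delta)\ \ge\ \mathrm{tr}\,W\Big(H+F+\frac{70}{N\delta^2}\,\mathrm{Id}\Big)^{-1}.$$

**Proof.** *Step 1: the prior.* Put $a=\delta/2$, and let $\rho(u)=a^{-1}\cos^2(\pi u/2a)$ on $[-a,a]$. Given $(X,Z)$, draw independent variables $U_j\in[-a,a]$ and $Y_j\in\{-a,a\}$, $j\in J$, with density and probability function
$$\frac{\rho(u)e^{uT_j(X)}}{\int\rho(u')\cosh u'\,du'}\qquad\text{and}\qquad\frac{e^{yT_j(X)}}{2\cosh a}.$$
The denominators do not depend on $X$, because $\rho$ is even and $T_j=\pm1$.

For $A\subset J$, let $Y_A$ agree with $Y$ on $A$ and vanish elsewhere. Put
$$\vartheta_A=\theta+U+Y_A,\qquad \mathcal F_A=\sigma(U,Y_A).$$
Then $\|\vartheta_A-\theta\|_\infty\le\delta$. By Bayes' formula, the law of $X$ given $\mathcal F_A$ is exactly $P_{\vartheta_A}$. Consequently $I(\vartheta_A)=\mathrm{Cov}(T\mid\mathcal F_A)$.

Define
$$m^A=E(T\mid\mathcal F_A),\qquad \bar m^A=E(T\mid\mathcal F_A,Z),\qquad F_A=E(\bar m^A-m^A)(\bar m^A-m^A)^\top .$$
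The law of total covariance, used twice, gives
$$E\,I(\vartheta_A)=E\,\mathrm{Cov}(T\mid\mathcal F_A,Z)+F_A\ \preceq\ H+F_A.\tag{5}$$

*Step 2: the choice of $A$.* Let $\tau=\tanh a$, and first take $j\notin A$. The conditional mean of the sign of $Y_j$ is $\tau m_j^A$ given $\mathcal F_A$, and $\tau\bar m_j^A$ given $(\mathcal F_A,Z)$. Pinsker's inequality yields
$$E(\bar m_j^A-m_j^A)^2\le2\tau^{-2}\,\mathrm{MI}(Z;Y_j\mid\mathcal F_A).$$

Now take $j\in A$. Both $m_j^A$ and $\bar m_j^A$ are obtained from their counterparts for $A\setminus\{j\}$ by the same Bayes update
$$m\mapsto\frac{m+\tanh Y_j}{1+m\tanh Y_j}.$$
On $[-1,1]$ this map has Lipschitz constant $(1+\tau)/(1-\tau)=e^\delta$. Since $\tau\ge0.462\,\delta$, we have $2e^{2\delta}\tau^{-2}\le70/\delta^2$. The two cases together give
$$\mathrm{tr}\,F_A\le\frac{70}{\delta^2}\sum_{j\in J}\mathrm{MI}(Z;Y_j\mid\mathcal F_{A\setminus\{j\}}).\tag{6}$$

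Let $h(A)=\mathrm{MI}(Z;Y_A\mid U)$. By the chain rule, the $j$th term of the sum in (6) equals $h(A\cup\{j\})-h(A\setminus\{j\})$. Let $A_t$ contain each index independently with probability $t$. The expected value of the sum at $A=A_t$ is then $\frac{d}{dt}Eh(A_t)$. Its integral over $[0,1]$ is
$$h(J)-h(\emptyset)=\mathrm{MI}(Z;Y\mid U)\le\mathrm{MI}(Z;U,Y)\le\mathrm{MI}(Z;X),$$
by the data processing inequality. Hence some deterministic $A$ satisfies $\mathrm{tr}\,F_A\le70\,\mathrm{MI}(X;Z)/\delta^2$. Fix this set and write $F=F_A$, $\vartheta=\vartheta_A$.

*Step 3: the Bayes risk.* We use the van Trees argument (Gill and Levit, 1995). Given $(X,U,Y)$, draw the data $X^1,\dots,X^N$ independently from $P_\vartheta$. Let $\check\theta$ be any function of the data; by Jensen's inequality, randomized estimates need not be considered. The score with respect to $U$ of the joint density of $U$ and the data, given $(X,Y)$, is
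$$\Xi=\xi+\sum_{i=1}^N\{T(X^i)-E_\vartheta T\},\qquad \xi_j=\frac{\rho'(U_j)}{\rho(U_j)}+T_j(X).$$
That density vanishes at $U_j=\pm a$, so integration by parts gives $E(\check\theta-\vartheta)\Xi^\top=\mathrm{Id}$.

Given $(X,Y)$, the $\xi_j$ are independent and centred, with variance at most
$$e^a\int\frac{\rho'^2}{\rho}=\frac{e^a\pi^2}{a^2}\le\frac{70}{\delta^2}.$$
Given $(X,U,Y)$, the sum in $\Xi$ is centred and has covariance $NI(\vartheta)$. By (5),
$$E\,\Xi\Xi^\top\preceq N(H+F)+70\,\delta^{-2}\,\mathrm{Id}.$$
The matrix Cauchy–Schwarz inequality now gives
$$N\,E(\check\theta-\vartheta)(\check\theta-\vartheta)^\top\ \succeq\ N(E\,\Xi\Xi^\top)^{-1}\ \succeq\ \Big(H+F+\frac{70}{N\delta^2}\,\mathrm{Id}\Big)^{-1}.$$
Take the trace against $W$. The maximal risk over the box is at least this average risk. $\square$

We record two consequences. First, take $Z$ constant. Then $F=0$ and $\mathrm{tr}\,H\le d$, so by convexity of $x\mapsto1/x$,
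$$R^*(\theta,\delta)\ge d/2\qquad\text{if }N\delta^2\ge70.\tag{7}$$
Second, let $M\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$, and let $F'\succeq0$. Then $(M+F')^{-1}\succeq M^{-1}-M^{-1}F'M^{-1}$, so the correction terms in Theorem 1 can be removed by
$$\mathrm{tr}\,W(M+F')^{-1}\ \ge\ \mathrm{tr}\,WM^{-1}-\lambda^{-2}\,\mathrm{tr}\,F'.\tag{8}$$

### 4.2 Efficiency on hyperfinite graphs

**Theorem 2.** *Let $W$ be diagonal, $0<\delta\le1$ and $K^{15}\le N$. For every model of Section 2.1 and every $\|\theta\|_\infty\le\beta$,*
$$R_W(\hat\theta^{\,r},\theta)\ \le\ R_W^*(\theta,\delta)+Cd\left\{\frac{s(G,r)+1/N}{\delta^2}+\frac{K^{5/2}}{N^{1/6}}\right\}.$$

**Proof.** Let $S$ attain $s=s(G,r)$, and apply Theorem 1 with $Z=X_S$. Then $\mathrm{MI}(X;Z)\le sn\log q$.

Each $D_j$ is a clique, so it meets at most one component $B$ of $G-S$. The sets $J_B$ are therefore disjoint, and the remaining statistics are functions of $X_S$. Given $X_S$, the components are independent, and the law of $X_B$ is the same as its law given $X_{V\setminus B}$. Thus $H$ is block diagonal, with the blocks $H_B$ and one zero block.

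Let $M$ be obtained from $H$ by replacing the zero block with the identity. Then $M\succeq H$, and $M\succeq c\,\mathrm{Id}$ by Lemma 3(1). Theorem 1 and (8) give
$$R_W^*(\theta,\delta)\ge\mathrm{tr}\,WM^{-1}-Cd(s+1/N)/\delta^2.$$

If $v_j\notin S$, the component of $v_j$ is contained in $B_j$. Lemma 3(2) then gives $[M^{-1}]_{jj}\ge[H_{B_j}^{-1}]_{jj}$. There are at most $Csn$ other indices, and each has $[H_{B_j}^{-1}]_{jj}\le C$. Therefore
$$R_W^*(\theta,\delta)\ \ge\ \sum_jW_{jj}[H_{B_j}^{-1}]_{jj}-Cd\,\frac{s+1/N}{\delta^2}.\tag{9}$$
This inequality holds for every $N$. Combining it with (4) proves the theorem. $\square$

The separator $S$ appears only in the proof and is never computed. We can now state the main result.

**Theorem 3.** *Fix $q,\Delta,\beta$ and a hyperfinite class of graphs. For large $N$, let $\hat\theta=\hat\theta^{\,r}$, where $r$ is the largest integer with $\Delta^{r+1}\le\sqrt{\log N}$. Then $\hat\theta$ costs $nN^{1+o(1)}$ operations. There is a sequence $\varepsilon_N\to0$ such that, for every model with graph in the class and every $\|\theta\|_\infty\le\beta$:*

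1. *$R(\hat\theta,\theta)\le(1+\varepsilon_N)\,R^*(\theta,\varepsilon_N)$;*
2. *for all $\delta\in(0,\beta]$ outside a set of Lebesgue measure at most $\varepsilon_N$,*
$$\sup_{\|\theta'-\theta\|_\infty\le\delta}R(\hat\theta,\theta')\ \le\ (1+\varepsilon_N)\,R^*(\theta,\delta).$$

**Proof.** Since $K\le\sqrt{\log N}$, we have $K^3q^K=N^{o(1)}$, which gives the cost.

Put $\delta_N=(\sup_Gs(G,r)+1/N)^{1/4}$. Then $\delta_N\to0$ and $N\delta_N^2\to\infty$. Theorem 2, with $2\beta$ in place of $\beta$, gives a sequence $u_N\to0$ such that
$$R(\hat\theta,\theta')\le R^*(\theta',\delta_N)+u_Nd\qquad\text{whenever }\|\theta'\|_\infty\le2\beta .$$
Together with (7), this proves part 1 for any $\varepsilon_N\ge\max(\delta_N,2u_N)$.

Write $\phi(\delta)=R^*(\theta,\delta)$. The same inequality bounds the supremum in part 2 by $\phi(\delta+\delta_N)+u_Nd$. The function $\phi$ is nondecreasing and at most $Cd$ on $(0,\beta+1]$, so
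$$\int_0^\beta\{\phi(\delta+\delta_N)-\phi(\delta)\}\,d\delta\le Cd\,\delta_N.$$
By Markov's inequality, the integrand is at most $d\sqrt{\delta_N}$ outside a set of measure $C\sqrt{\delta_N}$. We also discard the radii $\delta<\delta_N$. For the remaining radii, (7) gives $\phi(\delta)\ge d/2$. Part 2 follows with $\varepsilon_N=C(\sqrt{\delta_N}+u_N)$. $\square$

**Remark 1.** For a prescribed accuracy $\varepsilon$ and radius $\delta$, Theorem 2 allows a constant $r$. The factor $1+\varepsilon$ is then reached in $O(nN)$ operations, once $N$ exceeds a threshold that does not depend on $n$.

**Remark 2.** For a fixed graph, each $B_j$ is eventually a whole connected component. By (4), the estimate of Theorem 3 is then also efficient in the classical pointwise sense.

### 4.3 An example with many phases

The neighbourhood in Theorem 3 cannot be replaced by the Cramér–Rao bound at its centre. Place three spins $X_{1,z},X_{2,z},X_{3,z}$ at each site $z\in\{1,\dots,L\}^3$. Let $\mathcal D$ be generated by these triples and by the pairs $\{(a,z),(a,z')\}$ with $z,z'$ adjacent and $z_a=z'_a$. In the product coding, give the latter pairs the parameter $\beta$ and set all other parameters to zero.

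Then $P_\theta$ is a product of $3L$ square-lattice Ising models, one on each coordinate plane. By the Peierls argument, if $\beta$ is a large enough constant, any two spins of the same plane have correlation at least $0.9$ for every $L$.

Let $T_j=X_{1,z}X_{2,z}X_{3,z}$. Reversing all spins of one plane preserves $P_\theta$. The statistic $T_j$ changes sign under exactly three of these reversals, and no other statistic changes sign under the same three. Hence $T_j$ is centred and uncorrelated with all other statistics, so $[I(\theta)^{-1}]_{jj}=1$.

Suppose $|B_j|<L^2$. Choose a spin outside $B_j$ in each of the three planes, and let $T'$ be their product. Then
$$[H_{B_j}]_{jj}\le1-(E\,T_jT')^2\le1-0.9^6<1/2,$$
so $[H_{B_j}^{-1}]_{jj}>2$. On a constant fraction of the coordinates, the local estimate thus has more than twice the asymptotic variance of the mle, for every fixed radius and all large $L$.

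Let $W$ select these $L^3$ coordinates and take $r=\lfloor\sqrt L\rfloor$. Here $s(G,r)=O(1/r)$ and $|B_j|=O(r^3)$. For every fixed $\delta$, (9) gives
$$R_W^*(\theta,\delta)\ge(2-o(1))\,\mathrm{tr}\,WI(\theta)^{-1}\qquad(L,N\to\infty).$$
So no estimate, the mle included, keeps the smaller risk throughout a box of fixed radius around $\theta$.

## 5 Ising models with outlying eigenvalues

In Theorem 1, $Z$ need not be a set of variables. Consider the Ising model on any graph of degree at most $\Delta$,
$$P_\theta(x)\propto\exp\{\tfrac12x^\top\Gamma x+h^\top x\},$$
where $\Gamma$ is the symmetric matrix of edge parameters, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

Call $\lambda_1-\lambda_n$ the *width* of a symmetric matrix. We use the following result of Anari et al. (2022), which builds on Eldan, Koehler and Zeitouni (2022). If the coupling matrix has width at most $1-\gamma$, then for every field the model can be sampled to total variation error $\epsilon$ in time polynomial in $n$, $1/\gamma$ and $\log(1/\epsilon)$.

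We allow $k$ eigenvalues to lie above such an interval:
$$\lambda_{k+1}-\lambda_n\le1-\gamma.\tag{10}$$
Koehler, Lee and Risteski (2022) sample from such models in time exponential in $k$. We use the same Hubbard–Stratonovich variable, but only condition on it.

**Theorem 4.** *Fix $\Delta,\beta$ and $\gamma\in(0,1)$. Let $n\ge3$, $1\le k<n$, $N\ge n^6$ and $\kappa=(k/n)\{1+\log(n/k)\}$. There is a randomized estimate, computed in time polynomial in $n$ and $N$, such that*
$$R_W(\hat\theta,\theta)\le R_W^*(\theta,\kappa^{1/8})+Cd\,\kappa^{1/8}$$
*for every $W$ and every $\|\theta\|_\infty\le\beta$ satisfying (10). Here $C$ also depends on $\gamma$. In particular, if $k=o(n)$, then $R(\hat\theta,\theta)\le(1+o(1))\,R^*(\theta,o(1))$.*

**Proof.** Note that $1/n\le\kappa\le1$. Put $\eta=\kappa^{1/4}$ and $\delta=\kappa^{1/8}$.

*The estimate.* Apply Section 3.1 to the first $\lceil\sqrt N\rceil$ observations. This gives a coupling matrix $\Gamma^\circ$ with eigenvalues $\lambda_i^\circ$ and orthonormal eigenvectors $u_i$. Set
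$$Q=\sum_{i\le k}(\lambda_i^\circ-\lambda_{k+1}^\circ)\,u_iu_i^\top .$$
For each of the other $N'$ observations, let $Z^i$ be $Q^{1/2}X^i$ plus an independent standard Gaussian vector. From these observations compute $\tilde\theta$, with coupling matrix $\tilde\Gamma$, and consider (3) with $J'=J$.

Under $\tilde\theta$, the law of $X$ given $Z$ is an Ising model with coupling matrix $\tilde\Gamma-Q$. If this matrix has width at most $1-\gamma/4$, we evaluate (3) with the conditional means and covariances replaced by empirical ones from the sampler above. Otherwise we return $\tilde\theta$. Polynomially many draws give root mean square error at most $N^{-10}$ in each entry. Empirical covariances are positive semidefinite, so the resulting change in (3) has $L^2$ norm at most $C\eta^{-2}d^{3/2}N^{-10}$, which is negligible.

*The exceptional event.* The norm of $\Gamma^\circ-\Gamma$ is at most $\Delta$ times its largest entry in absolute value, and likewise for $\tilde\Gamma-\Gamma$. By Lemma 1, both norms are at most $\gamma/8$ except with probability $Cd\exp(-c\sqrt N)$. When they are, Weyl's inequality bounds the width of $\Gamma^\circ-Q$ by $1-3\gamma/4$, and that of $\tilde\Gamma-Q$ by $1-\gamma/4$.

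All the estimates involved lie within $C\sqrt d(\log N+1/\eta)$ of $\theta$, so the exceptional event contributes $O(1)$ to the risk. It therefore suffices to bound the risk of the exact step (3), given a first batch with $\|\Gamma^\circ-\Gamma\|\le\gamma/8$. For such a batch, $Q$ is fixed, has rank at most $k$, and satisfies $\|Q\|\le C$.

*The upper bound.* Put $M=H+\eta\,\mathrm{Id}$ and $t=\mathrm{tr}\,WM^{-1}$. We have $M^{-1}HM^{-1}\preceq M^{-1}$ and $\eta^2M^{-2}\preceq\eta M^{-1}$. Lemmas 1(2) and 2 give
$$\big\{N'E\|W^{1/2}(\hat\theta-\theta)\|^2\big\}^{1/2}\le(1+C\sqrt\eta)\sqrt t+\frac{Cd^{5/2}}{\eta^2\sqrt{N'}}\le(1+C\sqrt\eta)\sqrt t+C.\tag{11}$$

*The lower bound.* The signal $Q^{1/2}X$ lies in a space of dimension at most $k$ and has total variance at most $Cn$. The capacity bound for the Gaussian channel gives
$$\mathrm{MI}(X;Z)\le\frac k2\log\Big(1+\frac{Cn}k\Big)\le Cn\kappa .$$
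Since $\eta\ge70/(N\delta^2)$, Theorem 1 and (8) yield
$$t\le R_W^*(\theta,\delta)+\frac{Cn\kappa}{\delta^2\eta^2}\le R_W^*(\theta,\delta)+Cd\,\kappa^{1/4}.$$
In particular $t\le Cd$. Now square (11), and use $N/N'\le1+C/\sqrt N$ and $\sqrt d\le d\sqrt\kappa$. This proves the inequality. The last assertion follows from (7). $\square$

**Remark 3.** Join $k$ disjoint non-bipartite $(\Delta-1)$-regular Ramanujan graphs of growing size by any matching. Put coupling $b>0$ inside them, arbitrary couplings in $[-b,b]$ on the matching, and arbitrary bounded fields. Condition (10) holds with a fixed $\gamma$ as soon as $b(4\sqrt{\Delta-2}+2)<1$. For large $\Delta$ this is far beyond the uniqueness threshold, which is of order $1/\Delta$, and these graphs are not hyperfinite.

## 6 Conclusion

On bounded-degree planar graphs, lattices and other hyperfinite graphs, tractability costs nothing in local minimax mean squared error. A local estimate of almost linear cost attains the optimal constant at every temperature, uniformly in the number of variables. Theorem 1 explains why: a variable carrying $o(d)$ nats about an observation can be conditioned on without first-order loss, and such a variable can be enough to make inference easy. Whether the minimax constant can be attained in polynomial time for arbitrary interactions on all bounded-degree graphs remains open.
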